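\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\OPT}{OPT}

\title{Outlier-Robust Coresets from Ordinary Coresets,\\ with One-Pass Robust Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

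\begin{document}
\maketitle

\begin{abstract}
\noindent We show that making a coreset tolerate row-wise outliers costs only logarithmic factors. A coreset is a weighted set of rows that preserves the total cost $\sum_i f_i$ of every candidate solution $f$. We call it \emph{robust} if it preserves
\[
\sum_{i=1}^m \min(f_i,\mu)
\]
for every solution and every cap $\mu>0$. One robust coreset preserves all concave losses. It also preserves the cost after discarding the $z$ worst rows, for all $z$ at once, up to a factor $1\pm\eps$ in the cost and in $z$.

\medskip
\noindent\textbf{General Transfer Theorem:} For an arbitrary nonnegative objective, if all subsets of the rows have ordinary coresets of size $D\eps^{-\alpha}$ at every accuracy $\eps$, where $\alpha\ge2$, then there is a robust coreset of size $D\eps^{-\alpha}\log m\cdot\log^{O(1)}(D/\eps)$.

\medskip
\noindent\textbf{One-Pass Low-Rank Approximation:} For rank-$k$ approximation of any $A\in\R^{m\times n}$, we compute a robust coreset of $\widetilde O(k\eps^{-2}\log m)$ rows in one pass and input-sparsity time. With $\exp(\widetilde O(k/\eps^2))$ further time, it yields a $(1+\eps)$-approximation to PCA with $z$ outliers that has rank $k$ and discards $\lceil(1+\eps)z\rceil$ rows.

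\medskip
\noindent\textbf{Near-Optimal Size:} Some matrices require $\Omega(k\eps^{-2}\log m)$ rows.
\end{abstract}

\section{Introduction}

A low-rank approximation of a tall matrix can be computed in one pass, but one corrupted row can ruin it. Tiruvan~\cite{T} seeks a method that keeps the single pass and the near-optimal error while tolerating adversarial rows. The method proposed there discards rows with large sketched norm, so it needs every corrupted row to be much longer than every clean one. Without such an assumption, the natural benchmark for a matrix with rows $a_1,\dots,a_m\in\R^n$ is
\[
\OPT_z=\min_{\dim V\le k}\ \min_{|O|\le z}\ \sum_{i\notin O}\dist(a_i,V)^2 .
\]

\medskip
\noindent This problem is hard even when $\OPT_z=0$~\cite{HM}. Bhaskara and Kumar~\cite{BK} approximate it with $(1+\eps)z$ outliers and a subspace of larger dimension. Deshpande and Pratap~\cite{DP} assume that the inliers carry a noticeable part of the total error. Dahiya et al.~\cite{DFPS} use time $m^{\poly(k/\eps)}$. These algorithms revisit the data. A one-pass algorithm needs a small summary, chosen before it is known which rows are outliers.

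\medskip
\noindent Without outliers, such summaries are well understood. About $k/\eps^2$ rows preserve sums of squared distances to all rank-$k$ subspaces~\cite{CMM}. The same is now known for $p$th powers with $1\le p<2$, by Woodruff and Yasuda~\cite{WY} and Lin, Mirrokni and Woodruff~\cite{LMW}. For a fixed $M$-estimator loss satisfying growth conditions, the problem can be reduced to size $\poly(k,\log m,1/\eps)$~\cite{CW,MMWY}. For hyperplanes, Jambulapati et al.~\cite{JLLS} obtain size nearly linear in $n$ for losses of polynomial lower growth, and $n^{1+o(1)}$ for the capped square under boundedness assumptions.

\medskip
\noindent For trimmed objectives, In, Li, Woodruff and Wu~\cite{ILWW} give a general reduction to ordinary coresets. It adds $\widetilde O(zT/\eps)$ rows, where $T$ is the total sensitivity; see also~\cite{PSS}. They keep the outlier count exact, and show that linear growth in $z$ is then unavoidable. This gives no compression when a constant fraction of the rows is corrupted. Uniform sampling~\cite{FL} changes the outlier count by an additive $\eps m$, which is too coarse when $z\ll m$. Fang, Huang and Yang~\cite{FHY} remove the dependence on $z$ for the geometric median, and name streaming and robust PCA as open directions.

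\medskip
\noindent We allow a factor $1\pm\eps$ in $z$. With this slack the dependence on $z$ disappears for \emph{every} objective that has ordinary coresets, and the ordinary size bound survives up to logarithms (Theorem~\ref{thm:general}). No geometry is assumed, and the ordinary coresets may come from any construction. For low-rank approximation we also give a fast one-pass algorithm (Theorem~\ref{thm:stream} and Corollary~\ref{cor:pca}). The number of rows it stores does not depend on $n$, on $z$, or on any condition number.

\medskip
\noindent Both constructions protect half of the rows, subsample the rest, and repeat, in the manner of Talagrand~\cite{Tal}. In the general case, the difficulty is to obtain relative error for solutions of small cost. We show that if these were badly approximated, they could be combined into a solution of large cost that is also badly approximated. Brakensiek and Guruswami~\cite{BG} used unions of random codewords in a related way for $\{0,1\}$-valued objectives; see~\cite{LMeW} for a refinement and~\cite{KPS} for a theory of real-valued families. Our argument uses hypercontractivity and a Poisson sum. For low-rank approximation, the protected rows are a bundle of volumetric spanners~\cite{BMV} with a ridge term, in analogy with bundles of graph spanners~\cite{KX}. The analysis identifies the capped rows from a short description, using the matrix Winnow algorithm~\cite{War}.

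\subsection*{Notation}
Logarithms are natural, $m\ge3$, and $\widetilde O(x)$ means $x\log^{O(1)}x$. Scalar functions act on vectors coordinatewise. Expectations are over independent uniform signs $\sigma_i$ unless stated otherwise. For a set $G$ of rows, $M_G=\sum_{i\in G}a_ia_i^\top$. For $M\succeq0$, $\tail_j(M)$ is the sum of all but the $j$ largest eigenvalues. The projection onto $V^\perp$ is $Q$. Thus $\tail_j(M)\le\tr(QM)$ whenever $\dim V\le j$.

\section{Preliminaries}

An \emph{objective} is any set $\cF\subseteq\R_{\ge0}^m$. Each $f\in\cF$ lists the costs of the rows under one candidate solution. The rank-$k$ objective is
\[
\cF_k(A)=\{f(V):\dim V\le k\},\qquad f_i(V)=\dist(a_i,V)^2=\|Qa_i\|^2 .
\]
A \emph{$\xi$-coreset} of $I\subseteq[m]$ is a vector $w\ge0$ supported in $I$ with $\sum_iw_if_i=(1\pm\xi)\sum_{i\in I}f_i$ for all $f\in\cF$. Its size is the size of its support. A \emph{query} is a pair $(f,\mu)$ with $f\in\cF$ and $\mu>0$. For a given query, write
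\[
F_I=\sum_{i\in I}\min(f_i,\mu).
\]
A \emph{robust $\eps$-coreset} is a vector $w\ge0$ with $\sum_iw_i\min(f_i,\mu)=(1\pm\eps)F_{[m]}$ for every query.

\paragraph{Losses and Trimming}
For costs $x\ge0$ and real $z\ge0$, the trimmed cost is
\[
T_z(w,x)=\min\Big\{\sum_i(w_i-o_i)x_i:\ 0\le o\le w,\ \sum_io_i\le z\Big\}.
\]

\begin{lemma}[Caps Suffice]\label{lem:caps}
Let $w$ be a robust $\eps$-coreset. For every $f\in\cF$, every $z\ge0$, and every concave $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$,
\[
(1-\eps)\,T_{z/(1-\eps)}(\mathbf1,\phi(f))\le T_z(w,\phi(f))\le(1+\eps)\,T_{z/(1+\eps)}(\mathbf1,\phi(f)).
\]
\end{lemma}

\begin{proof}
On the finitely many values $f_i$, the concave function $\min(\phi,\theta)$ agrees with a nonnegative combination of caps, by linear interpolation. So $w$ preserves $\sum_i\min(\phi(f_i),\theta)$ for all $\theta\ge0$. The claim follows from
\[
T_z(w,x)=\max_{\theta\ge0}\Big(\sum_iw_i\min(x_i,\theta)-\theta z\Big).
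\]
Here ``$\ge$'' holds for every feasible $o$. Equality holds when $o$ removes weight from the largest costs and $\theta$ is the cost at the cut, with $\theta=0$ if everything is removed.
\end{proof}

\noindent For squared distances, $z=0$ covers all powers $\dist^p$ with $0<p\le2$, the number of rows outside $V$, and the Huber, Cauchy and Tukey losses at every scale.

\paragraph{Halving}
A \emph{halving of $I$ with error $\eta$} is a set $R\subseteq I$ with $|R|\ge|I|/2$, together with signs satisfying $\sum_{i\in R}\sigma_i\le0$ and
\begin{equation}\label{eq:halve}
\Big|\sum_{i\in R}\sigma_i\min(f_i,\mu)\Big|\le\eta F_I\qquad\text{for every query.}
\end{equation}
The condition on $\sum\sigma_i$ can always be met by negating all signs. If the rows of $I$ have equal weight, we apply a halving by multiplying the weight of each $i\in R$ by $1+\sigma_i$. This deletes at least a quarter of $I$ and does not increase the total weight.

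Call a weight vector \emph{dyadic} if its nonzero entries lie in $\{1,2,4,\dots\}$ and sum to at most $m$. It has at most $\Lambda=\lfloor\log_2m\rfloor+1$ classes of equal nonzero weight.

\begin{lemma}[Repeated Halving]\label{lem:repeat}
Fix $\zeta>0$ and let $\eta$ be sufficiently small. Suppose each set of $N\ge N_0$ rows has a halving with error $\eta(N_0/N)^\zeta$. Then $O(\log^2m)$ halvings reduce any dyadic vector to a dyadic vector of size at most $2\Lambda N_0$. The weighted cost of every query changes by a factor $1\pm O_\zeta(\eta)$.
\end{lemma}

\begin{proof}
While the size $s$ exceeds $2\Lambda N_0$, halve simultaneously all weight classes with at least $s/(2\Lambda)$ rows. These contain at least $s/2$ rows, so the size falls to at most $7s/8$. Number the rounds $j=0,1,\dots$ backwards from the last. Classes halved in round $j$ have at least $N_0(8/7)^j$ rows. Summing \eqref{eq:halve} over these disjoint classes, with their weights, bounds the relative error of the round by $\eta(7/8)^{\zeta j}$. These errors sum to $O_\zeta(\eta)$.
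\end{proof}

\paragraph{Standard Tools}
For $\cV\subseteq[0,1]^N$ let $\Rad(\cV)=N^{-1}\E\sup_{v\in\cV}\langle\sigma,v\rangle$. A set $J$ is \emph{$\xi$-shattered} if there are levels $r_i$ such that, for each $J'\subseteq J$, some $v\in\cV$ has $v_i\le r_i$ on $J'$ and $v_i\ge r_i+\xi$ on $J\setminus J'$. Let $\vc(\xi)$ be the largest size of such a set.

\begin{enumerate}
\item[(T1)] Dudley's inequality and the entropy bound of Mendelson and Vershynin~\cite{MV} give, for an absolute $c\in(0,1)$ and all $\xi_0\in(0,1]$,
\[
\Rad(\cV)=O\Big(\xi_0+N^{-1/2}\int_{\xi_0}^1\sqrt{\vc(c\xi)\log(2/\xi)}\,d\xi\Big).
\]
\item[(T2)] Let $\mathsf N_\theta g(\sigma)$ be the mean of $g$ after each sign is flipped independently with probability $(1-\theta)/2$. If $1<p\le q$ and $\theta^2\le(p-1)/(q-1)$, then $\|\mathsf N_\theta g\|_q\le\|g\|_p$~\cite{OD}.
\item[(T3)] If $\varphi$ is $K$-Lipschitz and $\varphi(0)=0$, then over any bounded set of vectors $x$, we have $\E\sup|\sum\sigma_i\varphi(x_i)|\le2K\,\E\sup|\sum\sigma_ix_i|$~\cite[Theorem 4.12]{LT}.
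\item[(T4)] If $Y=\sup|\langle\sigma,x\rangle|$ over a set of vectors of norm at most $K$, then $Y\le\E Y+O(K\sqrt y)$ with probability at least $1-e^{-y}$~\cite{BLM}.
\item[(T5)] Symmetric $N\times N$ matrices satisfy $\E\|\sum\sigma_iX_i\|\le(2\log(2N)\|\sum X_i^2\|)^{1/2}$~\cite{Tro}.
\item[(T6)] We have $aa^\top\preceq KWW^\top$ if and only if $a=Wy$ for some $y$ with $\|y\|^2\le K$. This follows from the SVD of $W$.
\end{enumerate}

\section{Row-Wise Concentration for General Objectives}\label{sec:general}

Fix constants $\alpha\ge2$ and $\beta\ge0$, on which implicit constants may depend. Let $D\ge1$ and assume
\begin{equation}\label{eq:hyp}
\text{every $I\subseteq[m]$ has a $\xi$-coreset of size at most }S(\xi)=D\xi^{-\alpha}\log^\beta(2/\xi),\quad 0<\xi\le\tfrac14 .
\end{equation}
By linearity, a coreset also preserves nonnegative combinations of vectors in $\cF$. So we may enlarge $\cF$ to a convex cone. In this section we restrict it to a fixed set $I$ of $N\ge\max(D,8)$ rows, and put $L=\log N$.

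\begin{lemma}[Additive Concentration]\label{lem:additive}
$\Rad(\{\min(f,1):f\in\cF\})=O\big((D/N)^{1/\alpha}L^{(\beta+3)/2}\big)$.
\end{lemma}

\begin{proof}
Let $J$ be $\xi$-shattered with levels $r_i$. Then $0\le r_i\le1-\xi$, so the shattering inequalities also hold for the uncapped witnesses $f$.

The convex hull of these finitely many witnesses, restricted to $J$, contains the box $\prod_{i\in J}[r_i,r_i+\xi]$. Otherwise some linear functional $y$ would be larger at a point of the box than at every witness. The witness for $J'=\{i:y_i<0\}$ rules this out.

Take a $(\xi/4)$-coreset of $J$, with support $P$. By convexity, $\cF$ contains vectors that equal $r$ and $r+\xi\mathbf1_{J\setminus P}$ on $J$. The coreset gives them the same value, and both have sum at most $|J|$ on $J$. Hence $\xi|J\setminus P|\le2(\xi/4)|J|$. This gives $|J|\le2|P|$, so $\vc(\xi)\le2S(\xi/4)$.

Apply (T1) with $\xi_0=(D/N)^{1/\alpha}\ge N^{-1/2}$. For $\xi\ge\xi_0$ we have $\log(2/\xi)=O(L)$ and $\sqrt{D\xi^{-\alpha}/N}\le\xi_0/\xi$. Integrating proves the lemma.
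\end{proof}

\noindent Capped cost vectors do not form a cone. We therefore pass to the cone generated by a smooth version of them. Let $\psi(x)=1-e^{-x}$, and let $\cH$ be the closed convex cone generated by $\{\psi(f):f\in\cF\}$. It contains $\cF$, since $\psi(xf)/x\to f$ as $x\downarrow0$. The next lemma shows that this enlargement is free.

\begin{lemma}[Poisson Closure]\label{lem:poisson}
$\Rad(\psi(\cH))\le\Rad(\{\min(f,1):f\in\cF\})$.
\end{lemma}

\begin{proof}
Let $h=\sum_jb_j\psi(f^{(j)})$ be a finite nonnegative combination. Take independent Poisson variables $n_j$ with means $b_j$, and put $g=\sum_jn_jf^{(j)}\in\cF$. Averaging over the $n_j$ gives
\[
\E e^{-g_i}=\prod_j\exp\big(-b_j(1-e^{-f_i^{(j)}})\big)=e^{-h_i}.
\]
So $\psi(h)=\E\psi(g)$. Also $\psi(g)=\int_0^\infty\min(g/\mu,1)\,\mu e^{-\mu}d\mu$, and $\mu e^{-\mu}$ is a probability density. Thus $\psi(\cH)$ lies in the closed convex hull of $\{\min(f,1):f\in\cF\}$. Taking this hull does not change $\Rad$.
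\end{proof}

\begin{lemma}[From Additive to Relative Error]\label{lem:local}
Let $\cH\subseteq\R^N_{\ge0}$ be any closed convex cone, and let $U=\{h\in\cH:\|h\|_1\le1\}$. Suppose $\Rad(\psi(\cH))\le\gamma$, where $\gamma\ge1/N$. Then some set $R$ of at least $N/2$ coordinates satisfies
\[
\E\max_{u\in U}\Big|\sum_{i\in R}\sigma_iu_i\Big|\le800\,\gamma L .
\]
\end{lemma}

\begin{proof}
\textbf{Choice of the Set.}
Put $\kappa=400\gamma L/N$ and
\[
W(\rho)=\E\max_{u\in U}\sum_i\rho_i\sigma_iu_i .
\]
This function is convex, continuous and nonnegative. Let $\rho$ minimize $W(\rho)-\kappa\sum_i\log\rho_i$ over $(0,1]^N$, and let $R=\{i:\rho_i=1\}$.

Since $U$ is compact and convex, each subgradient of $W$ at $\rho$ has coordinates $c_i=\E\,\sigma_iu_i(\sigma)$, where $u(\sigma)\in U$ is a maximizer for the signs $\sigma$. By optimality of $\rho$, we can choose these maximizers so that
\[
\rho_ic_i\le\kappa\ \text{ for all }i,\qquad \rho_ic_i=\kappa\ \text{ for }i\notin R .
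\]
Averaging out the signs outside $R$ gives, by Jensen's inequality,
\[
W(\mathbf1_R)\le W(\rho)=\sum_i\rho_ic_i\le\kappa N .
\]
Because $0\in U$ and the signs are symmetric, inserting an absolute value at most doubles this bound. It remains to show $|R|\ge N/2$.

\medskip
\noindent\textbf{Smoothing the Maximizer.}
Suppose $|R|<N/2$. Since $\sum_i\E u_i\le1$, at least $N/4$ indices satisfy both $c_i\ge\kappa$ and $\E u_i\le4/N$. Call them good. Define
\[
h(\sigma)=\frac N{4e^2}\,\mathsf N_{1/L}u(\sigma)\in\cH .
\]
For good $i$, the bounds $0\le u_i\le1$ and (T2) give
\[
\|\mathsf N_{1/L}u_i\|_{1+L}\le\|u_i\|_{1+1/L}\le(4/N)^{1/(1+1/L)}\le4e/N .
\]
Consequently, for good $i$,
\begin{equation}\label{eq:good}
\E(h_i-1)_+\le\E h_i^{1+L}\le\frac1N,\qquad
\E\,\sigma_ih_i=\frac{Nc_i}{4e^2L}\ge\frac{100\gamma}{e^2}.
\end{equation}

\medskip
\noindent\textbf{Monotonicity.}
Let $\sigma^+$ and $\sigma^-$ differ only in coordinate $i$, where they equal $+1$ and $-1$. Adding the two inequalities that compare their maximizers gives $2\rho_i(u_i(\sigma^+)-u_i(\sigma^-))\ge0$. So $u_i$ is nondecreasing in $\sigma_i$. Noise with a positive parameter preserves this property, so $h_i$ is also nondecreasing in $\sigma_i$.

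The function $\psi(x)-e^{-1}\min(x,1)$ is nondecreasing. Therefore, for every $i$,
\[
\E\,\sigma_i\psi(h_i)\ge e^{-1}\,\E\,\sigma_i\min(h_i,1)\ge0 .
\]
For good $i$, \eqref{eq:good} gives $\E\,\sigma_i\min(h_i,1)\ge100\gamma/e^2-1/N\ge12\gamma$. Summing over all indices,
\[
\Rad(\psi(\cH))\ge\frac1N\sum_i\E\,\sigma_i\psi(h_i)\ge\frac{12\gamma}{4e}>\gamma ,
\]
a contradiction.
\end{proof}

\begin{lemma}[General Halving Guarantee]\label{lem:genhalve}
Under \eqref{eq:hyp}, the set $I$ has a halving with error $O\big((D/N)^{1/\alpha}L^{(\beta+7)/2}\big)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:additive} and~\ref{lem:poisson}, Lemma~\ref{lem:local} applies with $\gamma=O((D/N)^{1/\alpha}L^{(\beta+3)/2})$. Let $R$ be the resulting set. As $\cF$ is a cone, it suffices to treat $\mu=1$.

If $0<F_I<1$, no coordinate is capped and $f/F_I\in U$. Over these queries, the expected supremum of $|\sum_R\sigma_i\min(f_i,1)|/F_I$ is $O(\gamma L)$.

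Now take the queries with $s/2\le F_I\le s$, where $s\in[2,2N]$ is a power of two. They satisfy $\psi(f)/s\in U$. Moreover $\min(f_i,1)=\varphi(\psi(f_i))$ for the $e$-Lipschitz function $\varphi(y)=\min(-\log(1-y),1)$. By (T3), the expected supremum of the same ratio is again $O(\gamma L)$.

Summing over the $O(L)$ ranges gives $O(\gamma L^2)$. Some choice of signs does at least as well as this expectation.
\end{proof}

\section{Row-Wise Concentration for Low-Rank Approximation}\label{sec:lowrank}

Section~\ref{sec:general} does not say how to find $R$ efficiently. For $\cF_k(A)$ we now give an explicit choice, with a separate analysis. Put $\lambda_G=\tail_{2k}(M_G)/k$. A set $G$ of at most $6k$ rows is an \emph{anchor} for $R$ if
\begin{equation}\label{eq:anchor}
a_ia_i^\top\preceq12(M_G+\lambda_G\mathrm I)\qquad\text{for all }i\in R .
\end{equation}

\begin{algorithm}[H]
\caption{Randomized Halving with Anchor Rows}\label{alg}
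\textbf{Input}: a set $I$ of $N\ge12k$ rows, and a failure probability $\delta$.\\
1. Apply a sparse subspace embedding $\Pi$ to the rows.\\
2. Set $R=I$ and $t=\lfloor N/(12k)\rfloor$.\\
3. For $j=1,\dots,t$, apply Lemma~\ref{lem:anchor} to $(\Pi a_i)_{i\in R}$ and remove the resulting set $G_j$ from $R$.\\
4. Draw uniform signs on $R$, and negate them all if their sum is positive.\\
\textbf{Output}: $R$ and the signs.
\end{algorithm}

\medskip
\noindent The first lemma combines local search, as in~\cite{BMV}, with a bound on symmetric polynomials from~\cite{GS}.

\begin{lemma}[Anchor Selection]\label{lem:anchor}
For any $k\ge1$, any $N$ vectors contain a set $G$ of at most $6k$ vectors such that $aa^\top\preceq3(M_G+\lambda_G\mathrm I)$ for each of the $N$ vectors $a$. It can be found from their inner products in $\poly(N)$ arithmetic operations.
\end{lemma}

\begin{proof}
Assume $N>6k$ and that some vector is nonzero. Let $r$ be the smaller of $3k$ and the rank of the vectors. Let $\Delta(G)$ be the sum of the $r\times r$ principal minors of the Gram matrix of $G$. This quantity is monotone in $G$, and
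\begin{equation}\label{eq:delete}
\sum_{j\in G}\Delta(G-j)=(|G|-r)\Delta(G).
\end{equation}
Start with all vectors and delete greedily until $6k$ remain. By \eqref{eq:delete}, each deletion keeps at least half of $\Delta$. Then exchange one vector whenever this more than doubles $\Delta$. There are at most $N$ exchanges. For the final $G$ and any vector $a$ outside it, \eqref{eq:delete} applied to $G+a$ gives $\Delta(G+a)\le4\Delta(G)$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $M_G$, with orthonormal eigenvectors $v_l$. Write $e_r$ for the elementary symmetric polynomial, and $s^{(l)}$ for the list without $s_l$. Then $\Delta(G)=e_r(s)>0$, and the matrix determinant lemma gives
\[
\sum_l\langle a,v_l\rangle^2e_{r-1}(s^{(l)})=\Delta(G+a)-\Delta(G)\le3e_r(s).
\]
We claim $e_r(s^{(l)})\le\lambda_Ge_{r-1}(s^{(l)})$ whenever $\langle a,v_l\rangle\ne0$. If $r=3k$, each monomial of $e_r(s^{(l)})$ has at least $k$ factors of index above $2k$. So it occurs at least $k$ times in $(\sum_{j>2k}s_j)e_{r-1}(s^{(l)})$. If $r<3k$, then $G$ spans all the vectors, so $l\le r$ and $e_r(s^{(l)})=0$.

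For these $l$, it follows that $e_r(s)\le(s_l+\lambda_G)e_{r-1}(s^{(l)})$. Hence $\sum_l\langle a,v_l\rangle^2/(s_l+\lambda_G)\le3$, which is the assertion.
\end{proof}

\noindent For uncapped costs we use a form of the ridge leverage score bound of~\cite{CMM}.

\begin{lemma}[Uncapped Concentration]\label{lem:quad}
Let $|C|\le N$, $t\ge1$ and $\lambda\ge0$. Suppose $a_ia_i^\top\preceq K(M_H+\lambda\mathrm I)$ for all $i\in C$. Then, with $0/0=0$,
\[
\E\sup_{\dim V\le k}\frac{|\sum_C\sigma_if_i|}{\sum_Cf_i+t\sum_Hf_i+tk\lambda}=O\Big(\sqrt{K\log(2N)/t}\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume $\lambda>0$. Set
\[
M=M_C+tM_H,\quad \nu=t\lambda+\tail_k(M)/k,\quad X=M+\nu\mathrm I,\quad y_i=X^{-1/2}a_i .
\]
Then $\|y_i\|^2\le K/t$ on $C$, $\sum_Cy_iy_i^\top\preceq\mathrm I$, and $\sum_C\|y_i\|^2\le\tr(MX^{-1})\le2k$. Let $Y=\sum_C\sigma_iy_iy_i^\top$. Applying (T5) on the span of the $y_i$ gives $\E\|Y\|\le\sqrt{2K\log(2N)/t}$. Also $\E|\tr Y|\le\sqrt{2kK/t}$.

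The matrix $X^{1/2}QX^{1/2}$ has the same eigenvalues as $QXQ$. Hence $X^{1/2}QX^{1/2}-\nu\mathrm I$ has the same eigenvalues as $QMQ-\nu(\mathrm I-Q)$, and its trace norm is at most $\tr(QM)+k\nu$. Therefore
\[
\Big|\sum_C\sigma_if_i\Big|=|\tr(YX^{1/2}QX^{1/2})|\le\big(\|Y\|+|\tr Y|/k\big)\big(\tr(QM)+k\nu\big).
\]
The last factor is at most $2\tr(QM)+tk\lambda$, which is at most twice the denominator.
\end{proof}

\noindent The set of capped rows depends on the query, and there are too many such sets for a union bound. The next lemma gives an approximate description whose length is proportional to the cost of the query.

\begin{lemma}[Short Descriptions of the Outliers]\label{lem:container}
Let $G$ be an anchor for a disjoint set $R$, with $|G|+|R|\le N$ and $N\ge12k$. For each integer $1\le u\le k$ there is a family of $\exp(O(u\log^2N))$ triples $(C,H,\lambda)$ with $C\subseteq R$ and
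\begin{equation}\label{eq:dom}
a_ia_i^\top\preceq216(M_H+\lambda\mathrm I)
\end{equation}
for all $i\in C$, having the following property. For every query, provided that $u=k$ or $F_G\le u\mu$, some triple satisfies:
\begin{enumerate}
\item[(a)] $f_i>\mu$ on $R\setminus C$, and $f_i=O(\mu)$ on $C$;
\item[(b)] $\sum_Hf_i+k\lambda\le12u\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a query and let $P=\{i\in R:f_i\le\mu\}$. We construct a triple and count the possible outcomes.

\medskip
\noindent\textbf{Replacing the Capped Anchor Rows.}
We first find $(H,\lambda)$ satisfying (b) such that \eqref{eq:dom} holds on $P$. If $u=k$, apply Lemma~\ref{lem:anchor} to $P$ to obtain $H$, and take $\lambda=\lambda_H$. Then $k\lambda\le\sum_Hf_i\le6k\mu$.

If $u<k$, let $J=\{i\in G:f_i>\mu\}$ and $\lambda=\lambda_G$. Then $|J|\le u$. The span of $V$ and the rows in $J$ has dimension at most $2k$, so
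\[
k\lambda\le\sum_{G\setminus J}f_i\le u\mu .
\]
For $\theta>0$ put $X=M_{G\setminus J}+(\lambda+\theta)\mathrm I$. By \eqref{eq:anchor} and (T6), each $X^{-1/2}a_i$ with $i\in P$ lies within distance $\sqrt{12}$ of the span of $(X^{-1/2}a_j)_{j\in J}$. Apply Lemma~\ref{lem:anchor} to the vectors $(X^{-1/2}a_i)_{i\in P}$, with $u$ in place of $k$. It returns $P'\subseteq P$ of size at most $6u$, with ridge term at most $12|P'|/u\le72$. Thus $a_ia_i^\top\preceq3M_{P'}+216X$ on $P$.

Some $P'$ recurs along a sequence $\theta\downarrow0$, so this also holds at $\theta=0$. Take $H=(G\setminus J)\cup P'$. The left side of (b) is at most $8u\mu$. In either case there are at most $(N+1)^{7u}$ possibilities for $(H,\lambda)$.

\medskip
\noindent\textbf{Reduction to a Quadratic Threshold.}
Let $C_0\supseteq P$ consist of all rows of $R$ that satisfy \eqref{eq:dom}. By (T6), fix for each $i\in C_0$ a representation
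\[
a_i=\sqrt{216}\,\Big(\sum_{j\in H}c_{ij}a_j+g_i\Big),\qquad\|c_i\|\le1,\quad\|g_i\|^2\le\lambda .
\]
These choices depend only on $(H,\lambda)$. Let $Z=(a_j^\top Qa_l/(16\mu))_{j,l\in H}$, and pad $Z$ and the $c_i$ with zeros to dimension $N$. Then $Z\succeq0$. By (b), $\tr Z\le u$ and $\lambda\le12\mu$. The triangle inequality gives
\[
\Big|\sqrt{f_i/(216\mu)}-4\sqrt{c_i^\top Zc_i}\Big|\le\sqrt{12}.
\]
So $i\in P$ implies $c_i^\top Zc_i\le1$, and $c_i^\top Zc_i\le5$ implies $f_i=O(\mu)$.

\medskip
\noindent\textbf{Describing the Threshold.}
Start with $Y=0$ and write $W=e^Y/N$. Repeat the following updates while some $i\in C_0$ permits one.
\begin{itemize}
\item If $c_i^\top Wc_i\le1$ and $c_i^\top Zc_i>5$, add $c_ic_i^\top$ to $Y$.
\item If $c_i^\top Wc_i>1$ and $c_i^\top Zc_i\le1$, subtract $c_ic_i^\top$ from $Y$.
\end{itemize}
For $\|c\|\le1$ we have $e^{cc^\top}\preceq\mathrm I+2cc^\top$ and $e^{-cc^\top}\preceq\mathrm I-cc^\top/2$. The Golden--Thompson inequality $\tr e^{Y+Y'}\le\tr(e^Ye^{Y'})$ shows that, after $x$ additions and $y$ subtractions,
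\[
0<\tr W\le1+2x-y/2 .
\]
Thus $y\le4x+2$, and the largest eigenvalue of $Y$ is at most $\log(N(1+2x))$. It follows that
\[
x-2\le5x-y\le\tr(ZY)\le u\log(N(1+2x)).
\]
Since $u\le N$, the process stops after $O(u\log N)$ updates. Then $C=\{i\in C_0:c_i^\top Wc_i\le1\}$ satisfies (a). It is determined by $(H,\lambda)$ and the list of updates, and there are $(2N+1)^{O(u\log N)}$ lists.
\end{proof}

\begin{lemma}[Low-Rank Halving Guarantee]\label{lem:fasthalve}
With probability at least $1-\delta$, Algorithm~\ref{alg} returns a halving for $\cF_k(A)$ with error $O(\sqrt{k/N}\log(N/\delta))$. It uses $O(\nnz(A_I)\log(N/\delta))+\poly(N,\log(1/\delta))$ operations, where $A_I$ is the submatrix of rows in $I$.
\end{lemma}

\begin{proof}
\textbf{The Sketch.}
Use an embedding of dimension $O(N\log(N/\delta))$ with $O(\log(N/\delta))$ nonzeros per column~\cite{Coh}, or the identity if $n$ is smaller. With probability $1-\delta/2$, it preserves squared norms within a factor $2$ on the span of the rows. Condition on this event.

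The sketched ridge term of $G_j$ is at most $2\lambda_{G_j}$. By Lemma~\ref{lem:anchor} and (T6), for each remaining row $a$ there are $c$ and $y$ with $\|c\|^2+\|y\|^2\le3$ and
\[
\Big\|a-\sum_{l\in G_j}c_la_l\Big\|^2\le2\Big\|\Pi\Big(a-\sum_{l\in G_j}c_la_l\Big)\Big\|^2\le4\lambda_{G_j}\|y\|^2 .
\]
By (T6) again, each $G_j$ is an anchor for the final $R$. Also $|R|\ge N-6kt\ge N/2$.

We show for each $G=G_j$ that, with probability $1-\delta/(2t)$, all queries satisfy
\begin{equation}\label{eq:one}
\Big|\sum_R\sigma_i\min(f_i,\mu)\Big|=O\big(t^{-1/2}\log(N/\delta)\big)\,\Phi,\qquad\Phi=F_R+tF_G .
\end{equation}
This suffices, because the anchors are disjoint and so $F_R+t\min_jF_{G_j}\le F_I$.

\medskip
\noindent\textbf{Queries of Small Cost.}
The case $\Phi=0$ is trivial. If $0<\Phi<t\mu/24$, no row of $G$ is capped, so $\lambda_G\le F_G$. By \eqref{eq:anchor}, (T6) and Cauchy--Schwarz, each $i\in R$ has
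\[
f_i\le12(F_G+\lambda_G)\le24\Phi/t .
\]
Lowering $\mu$ to $24\Phi/t$ therefore changes neither side of \eqref{eq:one}. So we may assume $tv/24\le\Phi/\mu\le tv$ for some $v\in\{1,2,4,\dots\}$.

\medskip
\noindent\textbf{One Description.}
Fix $v$ and a triple from Lemma~\ref{lem:container} with $u=\min(v,k)$. Let $Y$ be the supremum of $|\sum_R\sigma_i\min(f_i/\mu,1)|$ over the queries in this range that satisfy (a) and (b), assuming there are any.

On $R\setminus C$ all coefficients equal $1$, and there are at most $tv$ of them. They contribute at most $\sqrt{tv}$ to $\E Y$. On $C$, use (T3) to remove the cap and apply Lemma~\ref{lem:quad}. By (a) and (b), its denominator is $O(tv\mu)$. Hence $\E Y=O(v\sqrt{t\log N})$.

\medskip
\noindent\textbf{Union Bound.}
The coefficient vectors have squared norm at most $F_R/\mu\le tv$. Apply (T4) with $y$ a large multiple of $v\log^2(N/\delta)$. With failure probability at most $\delta/(4tv)$, all triples for this $v$ have $Y=O(v\sqrt t\log(N/\delta))$. Since $v\le24\Phi/(t\mu)$, this is \eqref{eq:one}. The failure probabilities sum to $\delta/(2t)$ over $v$.
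\end{proof}

\section{Main Theorems: Robust Coreset Guarantees}

\begin{theorem}[General Transfer Theorem]\label{thm:general}
Let $\cF\subseteq\R_{\ge0}^m$ be arbitrary. Fix $\alpha\ge2$ and $\beta\ge0$, and let $D\ge1$. Suppose that, for each $\xi\in(0,1/4]$, every subset of $[m]$ has a $\xi$-coreset of size at most $D\xi^{-\alpha}\log^\beta(2/\xi)$. Then for each $\eps\in(0,1/2)$ there is a robust $\eps$-coreset of size
\[
O_{\alpha,\beta}\Big(D\eps^{-\alpha}\,\log m\cdot\log^{\alpha(\beta+7)/2}(D/\eps)\Big).
\]
\end{theorem}

\begin{remark}[Applications]
Each line of Table~\ref{tab} is a known ordinary coreset bound. By the theorem, it also holds for robust coresets up to logarithmic factors. By Lemma~\ref{lem:caps}, one set of that size then serves all concave losses and all outlier counts.
\end{remark}

\begin{table}[ht]
\centering
\caption{Coreset sizes, omitting logarithmic factors}\label{tab}
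\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Cost of a row} & \textbf{Size} & \textbf{Ordinary bound}\\
\midrule
$\dist(a_i,V)^p$ with $\dim V\le k$, for fixed $p>2$ & $k^{p/2}\eps^{-2}$ & \cite{LMW}\\
Euclidean distance to the nearest of $k$ centers & $k^{4/3}\eps^{-2}$ & \cite{CLS}\\
Squared distance to the nearest of $k$ centers & $k^{3/2}\eps^{-2}$ & \cite{CLS}\\
An arbitrary seminorm of a query $x\in\R^n$ & $n\eps^{-2}$ & \cite{JLLSn}\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $N_0$ be a large multiple of $D\eps^{-\alpha}\log^{\alpha(\beta+7)/2}(D/\eps)$. For $N\ge N_0$, the error in Lemma~\ref{lem:genhalve} is at most $c\eps(N_0/N)^{1/(2\alpha)}$, where $c$ can be made arbitrarily small. Apply Lemma~\ref{lem:repeat} to the all-ones vector.
\end{proof}

\begin{theorem}[One-Pass Robust Low-Rank Coreset]\label{thm:stream}
Let $1\le k\le m$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that reads the rows of any $A\in\R^{m\times n}$ once, in any order. With probability at least $1-\delta$, it outputs a dyadic robust $\eps$-coreset for $\cF_k(A)$ of size
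\[
O\Big(\frac{k\log m}{\eps^2}\,\log^2\frac{k\log m}{\eps\delta}\Big).
\]
Writing $\ell=\log(m/\delta)$, it stores $O(k\eps^{-2}\ell^6)$ rows and uses $\nnz(A)\,\ell^{O(1)}+m\poly(k\ell/\eps)$ operations.
\end{theorem}

\begin{proof}
If $\eps<1/m$, keep all rows. Otherwise, Lemmas~\ref{lem:repeat} and~\ref{lem:fasthalve}, with $\zeta=1/4$, reduce any dyadic vector with error $\eps'$ and failure probability $\delta'$ to size
\[
s(\eps',\delta')=O\Big(\frac{k\log m}{\eps'^2}\,\log^2\frac{k\log m}{\eps'\delta'}\Big).
\]
Here each of the $O(\log^2m)$ halvings receives an equal share of $\delta'$.

We use the standard merge-and-reduce scheme with $\eps'=\eps/(8\Lambda)$ and $\delta'=\delta/(2m)$. Read the rows in batches of size $s(\eps',\delta')=O(k\eps^{-2}\ell^5)$, and place each batch at level $0$. When two summaries share a level, reduce their union and move the result up one level. At the end, reduce the union of all remaining summaries with error $\eps/4$ and failure probability $\delta/2$.

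Capped costs add over disjoint sets, and all weight vectors remain dyadic. There are at most $\Lambda$ levels and at most $m$ merges, each using fresh randomness. So, with probability $1-\delta$, each query changes by a factor $(1\pm\eps')^\Lambda(1\pm\eps/4)$, which is within $1\pm\eps$. Each level holds at most two summaries, which gives the storage bound. Each row takes part in $O(\log^3m)$ halvings, so the time bound follows from Lemma~\ref{lem:fasthalve}.
\end{proof}

\noindent As usual, the next running time counts the SVD of a small matrix as a polynomial-time operation.

\begin{corollary}[PCA with Outliers in One Pass]\label{cor:pca}
After one pass storing $O(k\eps^{-2}\log^6m)$ rows, the following holds with probability $9/10$. For every integer $z\ge0$, one can compute a subspace $\widehat V$ of dimension at most $k$ with
\[
\min_{|O|\le\lceil(1+\eps)z\rceil}\ \sum_{i\notin O}\dist(a_i,\widehat V)^2\le(1+\eps)\OPT_z .
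\]
The total time is $\nnz(A)\log^{O(1)}m+(m+n)\poly(k\log m/\eps)+\exp(\widetilde O(k/\eps^2))$.
\end{corollary}

\begin{proof}
Assume $k<n$. Choose $\eps_0=\Theta(\eps)$ sufficiently small, with $1/\eps_0$ an integer. Let $w$ be the robust $\eps_0$-coreset of Theorem~\ref{thm:stream}, of size $s$. Put $z_0=(1+\eps_0)z$, and let $V^*$ be an optimal $k$-dimensional subspace. Trim weight $z_0$ from the rows of $w$ farthest from $V^*$, one row at a time, and call the remaining weights $\omega$. By Lemma~\ref{lem:caps},
\[
\sum_i\omega_if_i(V^*)\le(1+\eps_0)\OPT_z .
\]
Every nonzero $\omega_i$ lies in $[\eps_0,m]$.

We use the projection-cost theorem of~\cite{CMM}. The ridge leverage scores of the rows $\sqrt{\omega_i}a_i$ sum to at most $2k$. Take $b=O(k\log(2k)/\eps_0^2)$ samples, with probabilities $p_i$ proportional to overestimates of these scores of total $O(k)$, and give each sample weight $\omega_i/(bp_i)$. With positive probability, this preserves $\sum_i\omega_if_i(V)$ within $1\pm\eps_0$ for all $k$-dimensional $V$. Adding $k/s$ to each score ensures $p_i\ge1/(3s)$, so the sample weights lie in $[\eps_0/b,3ms]$. Rounding them to powers of $1+\eps_0$ costs another factor $1+\eps_0$.

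We do not know $\omega$. So enumerate all lists of $b$ coreset rows with such rounded weights, and compute the best rank-$k$ subspace of each list. One candidate $V$ satisfies
\[
T_{z_0}(w,f(V))\le\sum_i\omega_if_i(V)\le(1+O(\eps_0))\OPT_z .
\]
Return the candidate minimizing $T_{z_0}(w,f(V))$. The lower bound in Lemma~\ref{lem:caps} gives the guarantee.

Each candidate is evaluated from the Gram matrix of the coreset. There are $(k\log m/\eps)^{O(b)}$ candidates. The inequality $(\log m)^x\le m+x^{O(x)}$ gives the stated time.
\end{proof}

\begin{remark}[Recovery without a Norm Gap]
As in~\cite{T}, suppose the clean rows form a matrix $B+E$ with $B$ of rank $k$, and let the other $z$ rows be arbitrary. Then $\OPT_z\le\|E\|_F^2$. Suppose also that $B_O^\top B_O\preceq\frac12B^\top B$ for each set $O$ of at most $\lceil(1+\eps)z\rceil$ clean rows. Let $\widehat Q$ project onto $\widehat V^\perp$. The triangle inequality on the retained clean rows gives
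\[
\|B\widehat Q\|_F\le\sqrt2\,\big(1+\sqrt{1+\eps}\big)\|E\|_F .
\]
In particular, the row space of $B$ is recovered exactly when $E=0$.
\end{remark}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k^{-1/2}\le\eps\le1/15$ and $m\ge k^3$. For some matrix $A$ with $m$ rows, every robust $\eps$-coreset for $\cF_k(A)$ has size $\Omega(k\eps^{-2}\log m)$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app}. Ordinary coresets for $\cF_k(A)$ have size independent of $m$, so the factor $\log m$ in Theorem~\ref{thm:general} cannot be removed.

\section{Conclusion and Future Directions}

\subsection{Summary of Contributions}
Ordinary coresets imply robust coresets of nearly the same size, for every nonnegative objective. For low-rank approximation, a robust coreset of nearly optimal size can be built in one pass. The loss and the number of outliers can both be chosen after the pass.

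\subsection{Limitations}
\begin{enumerate}
\item \textbf{Construction Time}: Theorem~\ref{thm:general} is an existence theorem. We give an efficient construction only for $\cF_k(A)$, and we count real arithmetic operations.
\item \textbf{Outlier Count}: The guarantee changes $z$ by a factor $1\pm\eps$. Some slack is necessary for a size independent of $z$~\cite{ILWW}.
\item \textbf{Optimization Time}: Corollary~\ref{cor:pca} has a term exponential in $k$. Under the Small Set Expansion Hypothesis it cannot be made polynomial for every fixed $\eps$~\cite{BK}.
\end{enumerate}

\subsection{Extensions to Other Contexts}
It remains open to find the set in Lemma~\ref{lem:local} efficiently for the objectives in Table~\ref{tab}, to remove the factors $\log(D/\eps)$, and to handle streams in which rows are also deleted.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

We place copies of a hard instance at many scales. A related $\Omega(n\log m)$ bound on total sensitivity appears in~\cite{MMWY}.

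Let $h=\lfloor1/(200\eps^2)\rfloor$, so $1\le h\le k/200$. Put $J=\lfloor\log_2(m/k^2)\rfloor$ and $K=\sqrt{27m/\eps}$. Take $b=\lfloor k/(2h)\rfloor$ blocks of coordinates, each with $h$ left and $h$ right coordinates. For each left--right pair $(u,v)$ in a block and each level $1\le j\le J$, include $2^j$ copies of the row
\[
K^{-j}(e_u+2e_v).
\]
This uses at most $m$ rows; pad with zero rows.

The ambient dimension is at most $k$, so all hyperplanes are allowed. Hence a robust coreset preserves $\sum_i\min(\langle a_i,x\rangle^2,9)$ for every $x$. Taking $x$ generic and large shows that its weight on nonzero rows is at most $2m$.

Fix a block and a level $j$. Let $E_{uv}$ be the coreset weight on the copies of $(u,v)$ at this level, minus $2^j$. Take $x=K^j\chi$, where $\chi$ has entries $\pm1$ on the block and vanishes elsewhere. Within the block:
\begin{itemize}
\item rows of earlier levels cost $9$, whatever $\chi$ is;
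\item rows of level $j$ cost $5+4\chi_u\chi_v$;
\item rows of later levels contribute at most $\eps$ in total to the cost and to the error.
\end{itemize}
The true cost is at most $18\cdot2^jh^2$. Compare $\chi$ with the vector obtained by negating its right coordinates. The constant terms cancel, leaving
\[
4\Big|\sum_{u,v}E_{uv}\chi_u\chi_v\Big|\le19\,\eps\,2^jh^2\qquad\text{for all }\chi .
\]

Suppose at least half of the pairs have weight zero, and let $n_u\le h$ count those containing $u$. Choose the right signs at random and the left signs optimally. By Khintchine's inequality, some $\chi$ satisfies
\[
\sum_{u,v}E_{uv}\chi_u\chi_v\ge\frac{2^j}{\sqrt2}\sum_u\sqrt{n_u}\ge\frac{2^j}{\sqrt{2h}}\sum_un_u\ge\frac{2^jh^{3/2}}{2\sqrt2}.
\]
The two bounds imply $h\ge2/(361\eps^2)$, contradicting the choice of $h$. So every block and level contributes at least $h^2/2$ rows. The total is at least $Jbh^2/2=\Omega(k\eps^{-2}\log m)$. \qed

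\end{document}
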